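# The Best Noise Level for Estimating a Dynamical Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A map $F$ of the $d$-dimensional torus is to be estimated from $n$ steps of one stationary trajectory, with Gaussian noise of standard deviation $\sigma\le 1$ added after each step. The noise blurs the values of $F$, but it also drives the trajectory into regions that it might otherwise miss. The balance between these effects is determined for sufficiently large balls of maps of smoothness $s$ whose stationary densities lie between fixed positive bounds, and in particular for volume preserving maps. No mixing rate is assumed. For $d\ge3$ the minimax integrated squared error is shown to be of order
$$(\sigma^2/n)^{2s/(2s+d)}+n^{-2s/d}+(1+n\sigma^2)^{-2s/(d-2)},$$
uniformly in $n$ and $\sigma$. If also $s\ge1$, the best noise variance is of order $n^{-(s+1)/(s+d-1)}$ and the resulting error is of order $n^{-2s/(s+d-1)}$. The best attainable order is also found for $d=2$, and for $d=1$ when $s\le1$.

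## 1 Introduction

Measurements of a dynamical system reveal its law of motion only at the states that the system happens to visit. Unlike the covariates of a designed experiment, these states are chosen by the very map that one wishes to estimate. Dynamical noise therefore plays two roles. It corrupts the observed value of the map at the current state, and it helps to select the next state.

Nobel [15] studied estimation of an iterated map in two models, one without noise and one with independent additive noise. In each model he obtained consistent estimates from ergodic observations whose distribution is comparable to a known, compactly supported reference measure (see also [1, 16]). Under this hypothesis, consistency does not separate the two models. It is natural to ask which of them is more informative. If the noise level could be set at will, where should it be set?

### 1.1 Overview

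This question is answered here, in the minimax sense, for Gaussian noise of standard deviation $0<\sigma\le1$ on the $d$-dimensional torus. The stationary density is assumed to lie between two known positive constants, as it does for every volume preserving map. Smoothness is measured in an integral sense that admits discontinuous maps.

Over a sufficiently large ball of maps of smoothness $s$, with $s\le1$ if $d=1$, the minimax integrated squared error is governed by
$$\Big(\frac{\sigma^2}{n}\Big)^{2s/(2s+d)}\;+\;n^{-2s/d}\;+\;\Psi(n\sigma^2), \tag{1}$$
where
$$\Psi(T)=\begin{cases} e^{-T} & d=1\\ e^{-\sqrt T} & d=2\\ (1+T)^{-2s/(d-2)} & d\ge3.\end{cases} \tag{2}$$
The upper and lower bounds agree up to constant factors and, when $d\le2$, up to a constant in the argument of $\Psi$.

The first term of (1) is the cost of noisy measurement, and it increases with $\sigma$. The last is the cost of incomplete exploration, and it decreases with $\sigma$. For example, consider Lipschitz volume preserving maps in three dimensions. Without noise the minimax error does not tend to zero, even for ergodic maps. At a fixed noise level it is of order $n^{-2/5}$. At noise level $n^{-1/3}$ it is of order $n^{-2/3}$, which could not be improved by evaluating $F$ exactly at $n$ freely chosen points.

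For a fixed noise law, the regression rate $n^{-2s/(2s+d)}$ of Stone [17] has been carried over to autoregressions by Hoffmann [10] and Baraud *et al.* [3], among others. Kachaiev *et al.* [11] give finite sample bounds under uniform geometric ergodicity. Ziemann and Tu [19] give conditions under which dependence affects only a burn-in period. Delattre and Gaïffas [6] bound the error in terms of random occupation counts, without mixing assumptions. For regression on a grid, DeVore *et al.* [7] determined the joint dependence on $n$ and $\sigma$. Their rate corresponds to the first two terms of (1), and like them we use piecewise polynomials on dyadic cubes. The general principle that excitation aids identification is classical [14].

The contribution here is the third term of (1), with upper and lower bounds, and the optimal noise level that results. This term is not accounted for by the worst case relaxation time of the system, which is of order $\sigma^{-2}$ (see Fannjiang *et al.* [8] for volume preserving maps). Replacing $n$ by the effective sample size $n\sigma^2$ in the regression rate would suggest that nothing is gained by reducing $\sigma$. Ignoring dependence once $n\sigma^2$ is large would suggest taking $\sigma$ close to $n^{-1/2}$. For $d\ge3$ both suggestions are wrong by powers of $n$.

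Several ingredients of the proofs are borrowed. The variance bound for occupation counts follows Kipnis and Varadhan [12], in the non-reversible form described in [13]. Related bounds for diffusions appear in Dalalyan and Reiß [5]. The passage to exponential bounds follows Ajtai *et al.* [2], and the lower bounds use Assouad's method (see [18]). Scales like those in (2) are known to describe the holes left by a Brownian path on the torus [4].

### 1.2 Outline

Section 2 defines the model and the families of maps. Section 3 describes the estimates, and Theorem 1 bounds their risk with no regularity assumption on the map. Section 4 shows that without noise there is no uniform rate when $d\ge2$. The minimax risk and the best noise level are given in Theorem 2 and Corollary 2 of Section 5.

## 2 The Model and Two Families of Maps

Identify $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $[0,1)^d$, and let $\lambda$ be Lebesgue measure. Write $\|x-y\|$ for distance on $\mathbb T^d$ and $|\cdot|$ for the Euclidean norm. Let $F:\mathbb T^d\to\mathbb T^d$ be a Borel map and let $0<\sigma\le1$. The system evolves according to
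$$X_{i+1}=F(X_i)+\sigma Z_{i+1}\pmod{\mathbb Z^d}, \tag{3}$$
where $Z_1,Z_2,\ldots$ are independent standard Gaussian vectors, independent of $X_0$. The transition density of (3) is bounded away from zero. Hence there is a unique stationary distribution $\mu$, with density $f$, and the stationary process is ergodic. Unless stated otherwise, $X_0$ has distribution $\mu$. The data are $X_0,\ldots,X_n$.

**Definition:** For $M\ge1$, let $\mathcal C(\sigma,M)$ be the family of Borel maps $F$ for which $1/M\le f\le M$.

This is the two-sided form of comparability used in [1], and it is stronger than the integral condition of [15]. If $F$ preserves $\lambda$ then $\mu=\lambda$, so $F\in\mathcal C(\sigma,M)$ for every $\sigma$ and $M$.

To average points of the torus, embed it in $\mathbb C^d$ by $\iota(x)=(e^{2\pi\mathrm i x_1},\ldots,e^{2\pi\mathrm i x_d})$. Then $4\|x-y\|\le|\iota(x)-\iota(y)|\le2\pi\|x-y\|$. For $w\in\mathbb C^d$ let $\Pi(w)\in\mathbb T^d$ have coordinates $\arg(w_l)/2\pi$, where $\arg0=0$. As $\iota(\Pi(w))$ is a point of $\iota(\mathbb T^d)$ nearest to $w$,
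$$\|\Pi(w)-y\|\le\tfrac12|w-\iota(y)|\quad\text{for every }y\in\mathbb T^d. \tag{4}$$

Let $\pi_k$ be the partition of $[0,1)^d$ into dyadic cubes of side $2^{-k}$, and let $\pi_k[u]$ be the cell containing $u$. Fix an exponent $2<p<\infty$ and an integer $\ell\ge0$. With $G=\iota\circ F$, set
$$\omega_k(F)=\min_H\Big(\int|G-H|^p\,d\lambda\Big)^{1/p},$$
where $H$ ranges over the $\mathbb C^d$-valued functions that are polynomials of degree at most $\ell$ on each cell of $\pi_k$. For every Borel map, $\omega_k(F)\to0$.

**Definition:** For $s,L>0$, take $\ell=\lceil s\rceil-1$ and let $\mathcal F(s,L)$ be the family of Borel maps with $\omega_k(F)\le L2^{-ks}$ for every $k\ge0$.

**Example:** Suppose that the derivatives of $G$ up to order $\ell$ are bounded, and that those of order $\ell$ are Hölder continuous with exponent $s-\ell$. By Taylor's theorem $F\in\mathcal F(s,L)$, with $L$ proportional to this Hölder norm of $G$. A map that is Lipschitz on each cell of a finite polyhedral partition, such as an interval exchange or a baker's map, lies in $\mathcal F(1/p,L)$ for some $L$.

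In what follows $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,p,\ell,M$ and, where these appear, on $s$ and $L$. The notation $a\asymp b$ means $ca\le b\le Ca$.

## 3 Estimation from a Noisy Trajectory

### 3.1 A General Risk Bound

Fix an integer $k_0$ such that every complex polynomial $q$ of degree at most $\ell$ satisfies
$$|q|\ge\tfrac12\sup_{[0,1)^d}|q|\quad\text{throughout some cell of }\pi_{k_0}. \tag{5}$$
Such an integer exists because $\sup|\nabla q|\le C\sup|q|$ on the unit cube. The cells of $\pi_{k+k_0}$ contained in a cell $A\in\pi_k$ are called the *pieces* of $A$. Let $N_n(D)=\sum_{i=0}^{n-1}I\{X_i\in D\}$.

**Description of Estimates:** Call $A\in\pi_k$ *well visited* if $N_n(D)\ge n\lambda(D)/(16M)$ for each of its pieces $D$. In this case let $q_A$ be the $\mathbb C^d$-valued polynomial of degree at most $\ell$ that minimizes
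$$\sum_D\frac1{N_n(D)}\sum_{i<n:\,X_i\in D}|\iota(X_{i+1})-q(X_i)|^2, \tag{6}$$
where the outer sum is over the pieces of $A$. The minimizer is unique by (5).

Fix a finest level $K\ge0$. For $u\in\mathbb T^d$ let $A$ be the smallest well visited cell among $\pi_0[u],\ldots,\pi_K[u]$, and define
$$\hat F_n(u)=\Pi(q_A(u)). \tag{7}$$
If there is no such cell, set $\hat F_n(u)=0$. For $\ell=0$ and $k_0=0$ this is a histogram whose cells are enlarged where the trajectory has been too seldom.

The time needed to explore a cell of $\pi_k$ will be measured by
$$\tau_k=2^{kd}+\frac{\kappa_k}{\sigma^2},\qquad\text{where}\quad \kappa_k=\begin{cases}1&d=1\\ k+1&d=2\\ 2^{k(d-2)}&d\ge3.\end{cases}$$

**Theorem 1** *Let $0<\sigma\le1$ and $F\in\mathcal C(\sigma,M)$. Set $a_{-1}=1$ and $a_k=\omega_k(F)^2+\sigma^22^{kd}/n$ for $k\ge0$. For all $n\ge1$ and $K\ge0$ the estimate (7) satisfies*
$$E\int\|\hat F_n-F\|^2d\lambda\;\le\;C\Big(a_K+\sum_{k=0}^Ka_{k-1}\,e^{-cn/\tau_k}\Big).$$

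In particular, a vanishing amount of noise can take the place of ergodicity of the map.

**Corollary 1** *Suppose that the trajectory of length $n$ is generated with noise level $\sigma_n\le1$, where $n\sigma_n^2\to\infty$. There are levels $K_n$ such that $E\int\|\hat F_n-F\|^2d\lambda\to0$ for every $\lambda$-preserving Borel map $F$. The convergence is uniform over every family of such maps that is totally bounded in $L_2(\lambda)$.*

**Proof:** For each fixed $k$ one has $\tau_k/n\to0$. Choose $K_n\to\infty$ so slowly that $K_n\tau_{K_n}/n\to0$. The numbers $a_k$, $k\le K_n$, are then bounded. As $e^{-x}\le1/x$, the bound of Theorem 1 is $C\omega_{K_n}(F)^2+o(1)$, uniformly in $F$. Finally, $\omega_k\to0$ uniformly on totally bounded families, since the functions $G$ are uniformly bounded. ♣

### 3.2 Proof of Theorem 1

Multiplying the responses in (6) by a positive constant does not change (7). In the proof we therefore replace $\iota(X_{i+1})$ by
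$$Y_i=e^{2\pi^2\sigma^2}\iota(X_{i+1})=G(X_i)+\xi_{i+1}. \tag{8}$$
The $l$'th component of $\xi_{i+1}$ is $G_l(X_i)\,(e^{2\pi^2\sigma^2+2\pi\mathrm i\sigma Z_{i+1,l}}-1)$. Given $X_0,Z_1,\ldots,Z_i$, it has mean zero and $p$'th absolute moment at most $C\sigma^p$.

The theorem rests on two lemmas, which are proved after it. Both assume that $F\in\mathcal C(\sigma,M)$.

**Lemma 1** *For every $k\ge0$ and $A\in\pi_k$,*
$$\mathbb P\{N_n(A)<n\mu(A)/16\}\le2e^{-cn/\tau_k}.$$

**Lemma 2** *Let $U_k(u)=|q_A(u)-G(u)|$ if $A=\pi_k[u]$ is well visited, and let $U_k(u)=0$ otherwise. Then $\big(E\int U_k^p\,d\lambda\big)^{2/p}\le Ca_k$.*

**Proof of Theorem 1:** Apply Lemma 1 to each piece of $\pi_k[u]$. Since $\mu\ge\lambda/M$ and $\tau_{k+k_0}\le C\tau_k$,
$$\mathbb P\{\pi_k[u]\text{ is not well visited}\}\le Ce^{-cn/\tau_k}. \tag{9}$$
Let $\hat k(u)$ be the level selected in (7), with $\hat k(u)=-1$ if there is none. By (4),
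$$\|\hat F_n(u)-F(u)\|^2\le d\,I\{\hat k(u)=-1\}+\sum_{k=0}^KU_k(u)^2I\{\hat k(u)=k\}.$$
If $\hat k(u)=k<K$ then $\pi_{k+1}[u]$ is not well visited. Thus for $0\le k<K$, Hölder's inequality for $\mathbb P\times\lambda$, Lemma 2 and (9) give
$$E\int U_k^2\,I\{\hat k=k\}\,d\lambda\le Ca_k\big(e^{-cn/\tau_{k+1}}\big)^{1-2/p}.$$
The term with $k=K$ contributes at most $Ca_K$, and the first term contributes at most $Ce^{-cn/\tau_0}$. ♣

The proof of Lemma 1 uses the fact that bounds on the stationary density force the system to mix at every spatial scale, however irregular $F$ may be. Let $Pv(x)=Ev(F(x)+\sigma Z_1)$ be the transition operator. Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of the real space $L_2(\mu)$, and set
$$\mathcal E(v)=\|v\|_\mu^2-\|Pv\|_\mu^2=E\,\mathrm{Var}(v(X_1)\mid X_0).$$
Fourier coefficients $\hat v(m)$, $m\in\mathbb Z^d$, are taken with respect to $\lambda$.

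**Lemma 3** *If $F\in\mathcal C(\sigma,M)$, then for every $v\in L_2(\mu)$,*
$$\mathcal E(v)\ge c\sum_m\min(1,\sigma^2|m|^2)\,|\hat v(m)|^2. \tag{10}$$
*If in addition $\int v\,d\mu=0$, then*
$$\mathcal E(v)\ge c\sigma^2\|v\|_\mu^2\qquad\text{and}\qquad\|P^jv\|_\mu\le e^{-c\sigma^2j}\|v\|_\mu\quad\text{for }j\ge0. \tag{11}$$

**Proof:** Put $t=\sigma^2$ and $\rho=\mu\circ F^{-1}$. Let $\phi_t$ be the centered Gaussian density on $\mathbb R^d$ with covariance $t$ times the identity, and write
$$(\rho*\phi_t)(x)=\int\sum_{m\in\mathbb Z^d}\phi_t(x-y+m)\,d\rho(y).$$
Stationarity gives $f=\rho*\phi_t$, and therefore $\rho*\phi_{2t}=f*\phi_t\le M$. From the identity $\phi_t=2^{d/6}\phi_{t/2}^{1/3}\phi_{2t}^{2/3}$ and Hölder's inequality,
$$M^{-1}\le f\le2^{d/6}(\rho*\phi_{t/2})^{1/3}M^{2/3}.$$
Hence $\rho*\phi_{t/2}\ge\gamma$ everywhere, where $\gamma=2^{-d/2}M^{-5}$.

Let $W$ and $W'$ be independent with density $\phi_{t/2}$. Then $W+W'$ and $W-W'$ are independent copies of $\sigma Z_1$. Express the conditional variance through these two copies, and integrate out $F(X_0)+W$. This gives
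$$\begin{aligned}\mathcal E(v)&=\frac12\,E\int\big(v(x+W')-v(x-W')\big)^2(\rho*\phi_{t/2})(x)\,d\lambda(x)\\&\ge\gamma\sum_m\big(1-e^{-4\pi^2t|m|^2}\big)|\hat v(m)|^2,\end{aligned}$$
by Parseval's identity, and (10) follows.

The right side of (10) is at least $c\sigma^2\mathrm{Var}_\lambda(v)\ge c\sigma^2\mathrm{Var}_\mu(v)/M$. This is the first part of (11). The second follows by iteration, since $P$ preserves $\mu$-means. ♣

**Proof of Lemma 1:** Let $h=2^{-k}$, $\tau=\tau_k$ and $g=I_A-\mu(A)$. By (11) the series $v=\sum_{j\ge0}P^jg$ converges in $L_2(\mu)$. Its sum has mean zero and satisfies $v-Pv=g$. With $w=gf$,
$$\mathcal E(v)=2\langle v,g\rangle_\mu-\|g\|_\mu^2\le2\int vw\,d\lambda. \tag{12}$$
Now $\hat w(0)=0$, $|\hat w(m)|\le2Mh^d$, and $\sum_m|\hat w(m)|^2\le M^2h^d$. Splitting the frequencies at $|m|=1/h$ yields
$$\sum_{m\ne0}\frac{|\hat w(m)|^2}{\min(1,\sigma^2|m|^2)}\le Ch^d+\frac C{\sigma^2}\Big(h^{2d}\sum_{0<|m|\le1/h}\frac1{|m|^2}+h^{d+2}\Big)\le Ch^{2d}\tau.$$
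By (10), (12) and the Cauchy–Schwarz inequality, $\mathcal E(v)\le C(\mathcal E(v)h^{2d}\tau)^{1/2}$. Together with (11) and $\sigma^{-2}\le\tau$, this gives
$$\mathcal E(v)\le Ch^{2d}\tau\qquad\text{and}\qquad\|v\|_\mu^2\le Ch^{2d}\tau^2.$$

For each integer $b\ge\tau$,
$$N_b(A)-b\mu(A)=v(X_0)-v(X_b)+\sum_{i=0}^{b-1}\big(v(X_{i+1})-Pv(X_i)\big).$$
The summands are martingale differences with variance $\mathcal E(v)$, so $\mathrm{Var}\,N_b(A)\le Cbh^{2d}\tau$. As $\mu(A)\ge h^d/M$, Chebyshev's inequality shows that $\mathbb P\{N_b(A)<b\mu(A)/2\}\le C\tau/b$. One may therefore fix $b\asymp\tau$ such that this probability is at most $2^{-10}$, and such that $P^b$ has norm at most $2^{-5}$ on functions of mean zero.

It remains to amplify this bound. Define an operator $Q$ on $L_2(\mu)$ by
$$Q\varphi(x)=E\big[I\{N_b(A)<b\mu(A)/2\}\,\varphi(X_{2b})\,\big|\,X_0=x\big].$$
Since $0\le Q1\le1$ and $\int Q1\,d\mu\le2^{-10}$, one has $\|Q1\|_\mu\le2^{-5}$. If $\varphi$ has mean zero, the Markov property at time $b$ gives $|Q\varphi|\le P^b|P^b\varphi|$, so that $\|Q\varphi\|_\mu\le2^{-5}\|\varphi\|_\mu$. Hence $Q$ has norm at most $1/16$.

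Let $J=\lfloor n/2b\rfloor$. For $0\le j<J$, call the block of times $[2jb,(2j+1)b)$ *bad* if it contains fewer than $b\mu(A)/2$ visits to $A$. The probability that all the blocks in a given set $S$ are bad is
$$\int Q_0\cdots Q_{J-1}1\,d\mu\le16^{-|S|},$$
where $Q_j=Q$ for $j\in S$ and $Q_j=P^{2b}$ otherwise. Thus at least $J/2$ blocks are bad with probability at most $2^J16^{-J/2}=2^{-J}$. If $J\ge1$ and fewer than $J/2$ blocks are bad, then $N_n(A)\ge Jb\mu(A)/4\ge n\mu(A)/16$. The probability in the lemma is therefore at most $2^{-J}\le2\cdot2^{-n/2b}$, a bound that is trivial when $J=0$. ♣

**Proof of Lemma 2:** Let $H$ attain $\omega_k(F)$ and put $r=G-H$. The $d$ components may be treated one at a time, and the component index is suppressed. Suppose that $A\in\pi_k$ is well visited. Let $\delta=q_A-H$ on $A$, and let $\delta^*=\sup_A|\delta|$. The normal equations for (6), with the responses (8), imply
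$$\sum_D\frac1{N_n(D)}\sum_{X_i\in D}|\delta(X_i)|^2=\sum_D\frac1{N_n(D)}\sum_{X_i\in D}\overline{\delta(X_i)}\,\big(r(X_i)+\xi_{i+1}\big),$$
where $i<n$ throughout. By (5) the left side is at least $(\delta^*)^2/4$.

Expand $\delta$ in the monomials $\psi$ of the coordinates that rescale $A$ to the unit cube. The coefficients have modulus at most $C\delta^*$. Therefore
$$\delta^*\le C\sum_D\bigg(\frac1{N_n(D)}\sum_{X_i\in D}|r(X_i)|+\sum_\psi\frac1{N_n(D)}\Big|\sum_{X_i\in D}\psi(X_i)\xi_{i+1}\Big|\bigg). \tag{13}$$
The number of terms is bounded, and each $N_n(D)$ is at least $m_0=\lceil n\lambda(D)/(16M)\rceil\ge cn\lambda(A)$.

By Jensen's inequality, the $p$'th power of the first term in (13) is at most $m_0^{-1}\sum_{i<n}|r(X_i)|^pI\{X_i\in A\}$. The expectation of this quantity is at most $C\lambda(A)^{-1}\int_A|r|^pd\lambda$.

For the second term, let $t_1<t_2<\cdots$ be the times at which the infinite trajectory visits $D$. They are almost surely finite stopping times. Hence $S_j=\sum_{l\le j}\psi(X_{t_l})\xi_{t_l+1}$ is a martingale whose increments have $L_p$ norm at most $C\sigma$. The inequalities of Doob and Burkholder [9], with that of Minkowski, bound the $L_p$ norm of $\max_{j\le m}|S_j|$ by $C\sigma\sqrt m$. Summing over the ranges $2^am_0\le j<2^{a+1}m_0$, $a\ge0$, one finds that
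$$\Big(E\sup_{j\ge m_0}|S_j/j|^p\Big)^{1/p}\le C\sigma/\sqrt{m_0}.$$

It follows that
$$E\big[(\delta^*)^p;\ A\text{ well visited}\big]\le\frac C{\lambda(A)}\int_A|r|^pd\lambda+C\Big(\frac{\sigma^22^{kd}}n\Big)^{p/2}.$$
On a well visited cell $U_k\le\delta^*+|r|$. Multiplying by $\lambda(A)$ and summing over $A\in\pi_k$ completes the proof. ♣

## 4 Systems without Noise

When $\sigma=0$ the data are $X_0,FX_0,\ldots,F^nX_0$. The following is a special case of Proposition 1 in Section 4 of [15], where it is credited to Nobel and Adams [16].

**Theorem A** *There is an estimation scheme such that $\int\|\hat F_n-F\|^2d\lambda\to0$ for every ergodic $\lambda$-preserving map $F$ and $\lambda$-almost every initial state.*

In contrast with Corollary 1, this convergence cannot be made uniform, even over very smooth maps. Here and below $L_0$ is a sufficiently large constant depending only on $d$ and $s$.

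**Proposition 1** *Let $d\ge2$, $s>0$ and $L\ge L_0$. Suppose that $\sigma=0$ and that $X_0$ has distribution $\lambda$. For every $n$ and every estimate $\hat F_n$ there is an ergodic $\lambda$-preserving $C^\infty$ diffeomorphism $F\in\mathcal F(s,L)$ with $E\int\|\hat F_n-F\|^2d\lambda\ge c$.*

**Proof:** Fix a nonzero smooth function $g$ on the circle that has mean zero, vanishes on $[0,1/2]$, and satisfies $|g|\le1/4$. Choose $\alpha\in\mathbb R^d$ such that $1,\alpha_1,\ldots,\alpha_d$ are rationally independent and $\alpha_1$ is a quadratic irrational in $(0,1/(4n))$. With $e_2$ the second coordinate vector, let
$$F_0(x)=x+\alpha,\qquad F_1(x)=x+\alpha+g(x_1)e_2.$$
Both maps preserve $\lambda$ and lie in $\mathcal F(s,L_0)$, and $F_0$ is ergodic.

The Fourier coefficients $\hat g(m)/(e^{2\pi\mathrm im\alpha_1}-1)$, $m\ne0$, define a smooth function $w$ with $w(x_1+\alpha_1)-w(x_1)=g(x_1)$. The $\lambda$-preserving map $x\mapsto x+w(x_1)e_2$ conjugates $F_0$ to $F_1$, so $F_1$ is ergodic as well.

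If the first coordinate of $X_0$ lies in $[0,1/4]$, the two maps produce the same data. Their risks therefore sum to at least $\frac18\int g^2$. ♣

## 5 Systems with Dynamical Noise

### 5.1 The Minimax Risk

Define
$$R(n,\sigma)=\inf_{\hat F_n}\ \sup_{F\in\mathcal F(s,L)\cap\mathcal C(\sigma,M)}E\int\|\hat F_n-F\|^2d\lambda,$$
where the infimum is over all measurable estimates based on $X_0,\ldots,X_n$. The estimates may depend on $\sigma$ and on the parameters of the two families.

**Theorem 2** *Let $M\ge1$, $s>0$ and $L\ge L_0$, and suppose that $s\le1$ if $d=1$. Let $\Psi$ be given by (2). Then for all $n\ge1$ and $0<\sigma\le1$,*
$$\begin{aligned}R(n,\sigma)&\le C\Big[(\sigma^2/n)^{2s/(2s+d)}+n^{-2s/d}+\Psi(cn\sigma^2)\Big],\\ R(n,\sigma)&\ge c\,\Big[(\sigma^2/n)^{2s/(2s+d)}+n^{-2s/d}+\Psi(Cn\sigma^2)\Big].\end{aligned}$$
*The upper bound is attained by (7), with $K$ the largest integer such that $2^{K(2s+d)}\le n/\sigma^2$. The lower bound holds already for the $\lambda$-preserving maps in $\mathcal F(s,L)$.*

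The proof is given in Section 5.3.

**Remarks:** When $d\ge2$ and $s\ge1$, the lower bound uses only $C^\infty$ diffeomorphisms with bounded Hölder norms of order $s$. The theorem therefore holds also for sufficiently large Hölder balls of volume preserving diffeomorphisms. The maps used in the lower bound are not ergodic, although the processes (3) that they generate are.

The lower bound also shows that the condition $n\sigma_n^2\to\infty$ is necessary for the uniform convergence in Corollary 1. For $d=1$ and $s>1$ the upper bound remains valid, but no matching lower bound is claimed.

### 5.2 The Best Noise Level

**Corollary 2** *Assume the conditions of Theorem 2. Define $\sigma_n$ and $r_n$ by the table below, where $\beta$ is a sufficiently large constant. Then for all large $n$,*
$$\inf_{0<\sigma\le1}R(n,\sigma)\;\asymp\;R(n,\sigma_n)\;\asymp\;n^{-2s/d}+r_n.$$

| | $\sigma_n^2$ | $r_n$ |
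|---|---|---|
| $d=1$ | $\beta(\log n)/n$ | $\big((\log n)/n^2\big)^{2s/(2s+1)}$ |
| $d=2$ | $\beta(\log n)^2/n$ | $\big((\log n)/n\big)^{2s/(s+1)}$ |
| $d\ge3$ | $n^{-(s+1)/(s+d-1)}$ | $n^{-2s/(s+d-1)}$ |

**Proof:** In each case $(\sigma_n^2/n)^{2s/(2s+d)}\asymp r_n$. If $d\ge3$ then $\Psi(n\sigma_n^2)\asymp r_n$. If $d\le2$ and $\beta$ is large, then $\Psi(cn\sigma_n^2)\le n^{-2}\le r_n$. This proves the upper bound.

For the lower bound, fix a small constant $\epsilon>0$. If $\sigma^2\ge\epsilon\sigma_n^2$, the first term in Theorem 2 is at least $cr_n$. Otherwise the third term is at least $\Psi(C\epsilon n\sigma_n^2)$. For $d\ge3$ this is of order $r_n$. For $d\le2$ it is a negative power of $n$ whose exponent tends to zero with $\epsilon$, and so it exceeds $r_n$ for large $n$. ♣

**Remark:** For $d\ge3$ the answer changes character at $s=1$. If $s\le1$, the best risk is of order $n^{-2s/d}$. It is attained exactly when $\sigma$ lies between constant multiples of $n^{-1/d}$ and $n^{-s/d}$. The trajectory then does as well as any $n$ noiseless evaluations of $F$ (see Step 2 below). If $s>1$, the best order is attained only when $\sigma$ is of order $\sigma_n$, and the best risk exceeds $n^{-2s/d}$ by a power of $n$.

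**Arbitrary initial states:** The upper bound of Theorem 2 can be attained from every initial state provided that $n\sigma^2\ge C\log(2/\sigma)$. This includes the noise levels of Corollary 2.

To see this, note that the transition density of (3) with respect to $\mu$ is at most $\Lambda=C\sigma^{-d}$. Thus the $\mu$-density $g$ of $X_1$ satisfies $\|g\|_\mu\le\Lambda^{1/2}$, and $\|PI_A\|_\mu\le\Lambda^{1/2}\mu(A)$ for each Borel set $A$. By (11),
$$\mathbb P\{X_{j+2}\in A\}=\langle g,P^jPI_A\rangle_\mu\le(1+\Lambda e^{-c\sigma^2j})\,\mu(A).$$
The distribution of $X_{\lfloor n/2\rfloor}$ is therefore at most $2\mu$. Applied to the second half of the data, the estimate (7) has at most twice its stationary risk.

### 5.3 Proof of Theorem 2

Write $T=n\sigma^2$. The lower bound uses perturbations of the identity that act on many separated sets. They are supplied by the next lemma, whose proof follows that of the theorem.

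**Lemma 4** *Let $s>0$, with $s\le1$ if $d=1$. Let $k\ge2$ and $h=2^{-k}$. There are Borel sets $B_1,\ldots,B_J\subset\mathbb T^d$, with $J\ge(2h)^{-d}/2$, and $\lambda$-preserving bijections $\Phi_j:B_j\to B_j$ such that the following hold.*

*(a) Distinct sets are at distance at least $h$, and each has diameter at most $Ch^{\min(s,1)}$.*

*(b) The number $\Delta=\int_{B_j}\|\Phi_j(x)-x\|^2d\lambda$ does not depend on $j$, and $\Delta\asymp h^{2s+d}$.*

*(c) For $\theta\in\{0,1\}^J$, let $F_\theta$ equal $\Phi_j$ on each $B_j$ with $\theta_j=1$, and equal the identity elsewhere. Then $F_\theta\in\mathcal F(s,L_0)$.*

**Proof of Theorem 2:** Consider first the upper bound. With the stated choice of $K$ one has $a_k\le C4^{-ks}$ for $-1\le k\le K$, and $4^{-Ks}\le C(\sigma^2/n)^{2s/(2s+d)}$. Since $\tau_k\le2\max(2^{kd},\kappa_k/\sigma^2)$, Theorem 1 bounds the risk by
$$C\Big(\frac{\sigma^2}n\Big)^{2s/(2s+d)}+C\sum_{k\ge0}4^{-ks}e^{-cn2^{-kd}}+C\sum_{k\ge0}4^{-ks}e^{-cT/\kappa_k}. \tag{14}$$
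For fixed $b>0$ and all $x\ge0$, splitting the sum where $2^{kb}$ passes $1+x$ shows that
$$\sum_{k\ge0}4^{-ks}\exp(-x2^{-kb})\le C(1+x)^{-2s/b}.$$
This bounds the first sum in (14), and also the second when $d\ge3$. For $d=1$ the second sum is $Ce^{-cT}$. For $d=2$, the inequality $(k+1)s\log2+cT/(k+1)\ge c'\sqrt T$ bounds its $k$'th term by $C2^{-ks}e^{-c'\sqrt T}$. The upper bound follows.

For the lower bound, take the maps $F_\theta$ of Lemma 4, with $k$ to be chosen. They preserve $\lambda$, so under each of them every $X_i$ has distribution $\lambda$. Let $\mathbb P_\theta$ be the law of the data, and let $\theta^j$ be $\theta$ with its $j$'th coordinate changed. Set
$$\alpha(\theta,j)=\int\min(d\mathbb P_\theta,d\mathbb P_{\theta^j}).$$
For any estimate, the integrated squared distances to $F_\theta$ and $F_{\theta^j}$ over $B_j$ sum to at least $\Delta/2$. The corresponding risks over $B_j$ therefore sum to at least $\alpha(\theta,j)\Delta/2$. Summing over $j$ and averaging over $\theta$ gives
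$$R(n,\sigma)\ge\frac\Delta4\,2^{-J}\sum_\theta\sum_{j=1}^J\alpha(\theta,j).$$
In particular,
$$R(n,\sigma)\ge ch^{2s}\quad\text{if}\quad\sum_j\alpha(\theta,j)\ge J/2\ \text{ for every }\theta. \tag{15}$$

The densities of $\mathbb P_\theta$ and $\mathbb P_{\theta^j}$ agree on the event that $X_0,\ldots,X_{n-1}$ all miss $B_j$. Let $V$ be the number of sets $B_j$ visited by these points. Then
$$\alpha(\theta,j)\ge\mathbb P_\theta\{N_n(B_j)=0\}\qquad\text{and}\qquad\sum_j\alpha(\theta,j)\ge J-E_\theta V. \tag{16}$$
It suffices to bound $R(n,\sigma)$ below by each of the three terms separately.

*Step 1: the first term.* Reduction modulo $\mathbb Z^d$ does not increase Kullback–Leibler divergence. By the chain rule, the divergence of $\mathbb P_\theta$ from $\mathbb P_{\theta^j}$ is at most $n\Delta/(2\sigma^2)$. Take the least $k\ge2$ with $n\Delta\le\sigma^2$, so that $h\ge c(\sigma^2/n)^{1/(2s+d)}$. Pinsker's inequality gives $\alpha(\theta,j)\ge1/2$, and (15) applies.

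*Step 2: the second term.* Take the least $k\ge2$ with $J\ge2n$, so that $h\ge cn^{-1/d}$. Since $V\le n$, (15) and (16) give $R(n,\sigma)\ge cn^{-2s/d}$. The same argument applies if the data are exact values of $F$ at $n$ points chosen in any way.

*Step 3: the third term, $d\ge3$.* The map $F_\theta$ may move the state quickly within a set $B_j$, but only the noise can carry it from one set to another. Let $S_i=\sigma(Z_1+\cdots+Z_i)\in\mathbb R^d$, with $S_0=0$.

List the times $i<n$ at which $X_i\in\bigcup_jB_j$. For at least $V-1$ consecutive pairs $i<i'$ in this list, $X_i$ and $X_{i'}$ lie in different sets. For such a pair,
$$X_{i'}=F_\theta(X_i)+S_{i'}-S_i\pmod{\mathbb Z^d},$$
and $F_\theta(X_i)$ lies in the same set as $X_i$. Hence $|S_{i'}-S_i|\ge h$.

Define stopping times by $\eta_0=0$ and $\eta_{m+1}=\min\{i>\eta_m:|S_i-S_{\eta_m}|\ge h/2\}$. Each of the disjoint intervals $(i,i']$ above contains some $\eta_m$. Otherwise $S_i$ and $S_{i'}$ would both be at distance less than $h/2$ from a single point $S_{\eta_m}$. Consequently
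$$V-1\le\#\{m\ge1:\eta_m\le n\}\le\frac4{h^2}\sum_{m=1}^n|S_{\eta_m\wedge n}-S_{\eta_{m-1}\wedge n}|^2.$$
By orthogonality of martingale increments, the last sum has expectation $E|S_n|^2=dT$. Thus $E_\theta V\le4d(1+T)h^{-2}$ for every $\theta$.

Take the least $k\ge2$ with $h^{2-d}\ge2^{d+4}d\,(1+T)$. Then $E_\theta V\le J/2$ and $h\ge c(1+T)^{-1/(d-2)}$. By (15) and (16), $R(n,\sigma)\ge c\Psi(T)$.

*Step 4: the third term, $d\le2$.* Here a single set suffices. Let $0<r\le1/8$. Take the least $k\ge2$ for which the diameter bound in (a) is at most $r$. Then $B_1$ lies in a closed ball $B$ of radius $r$, and $\Delta\ge cr^C$. Comparing $\theta=0$ with $\theta=(1,0,\ldots,0)$ and using (16),
$$R(n,\sigma)\ge\frac\Delta4\,\mathbb P_0\{N_n(B)=0\}. \tag{17}$$

Under $\mathbb P_0$ the operator $P$ multiplies $\hat v(m)$ by $e^{-2\pi^2\sigma^2|m|^2}$. The operator $Qv=I_{B^c}P(I_{B^c}v)$ is therefore self-adjoint and non-negative definite on $L_2(\lambda)$. It also has a non-negative kernel.

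Define $v$ at distance $x$ from the center of $B$ to be $0$ for $x\le r$, to be $1$ for $x\ge1/4$, and to be $\log(x/r)/\log(1/(4r))$ in between. Then $0\le v\le I_{B^c}$ and $\|v\|_\lambda^2\ge1/2$. Apply Jensen's inequality first to the spectral measure of $Q$, and then to the weights $|\hat v(m)|^2/\|v\|_\lambda^2$. This gives
$$\begin{aligned}\mathbb P_0\{N_n(B)=0\}&=\langle I_{B^c},Q^{n-1}I_{B^c}\rangle_\lambda\ \ge\ \langle v,Q^{n-1}v\rangle_\lambda\\&\ge\|v\|_\lambda^2\bigg(\frac{\langle v,Pv\rangle_\lambda}{\|v\|_\lambda^2}\bigg)^{n-1}\ \ge\ \frac12\exp\Big(-T\int|\nabla v|^2d\lambda\Big).\end{aligned}$$

If $d=1$, take $r=1/8$, and (17) gives $R(n,\sigma)\ge ce^{-CT}$. If $d=2$, then $\int|\nabla v|^2d\lambda=2\pi/\log(1/(4r))$. Taking $r=e^{-\sqrt T}/8$ gives $R(n,\sigma)\ge ce^{-C\sqrt T}$. ♣

**Proof of Lemma 4:** Let $\Gamma$ be the grid $2h\mathbb Z^d$ modulo $\mathbb Z^d$. It has $(2h)^{-d}$ points.

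Suppose first that $d\ge2$ and $s\ge1$. Let $B_j$ be the open ball of radius $h/2$ about $z_j\in\Gamma$, so that (a) holds. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/8]$ and zero on $[1/4,\infty)$. Let $O(t)$ be rotation through the angle $t$ in the first two coordinates, and define
$$\Phi_j(z_j+hy)=z_j+h\,O\big(h^{s-1}\chi(|y|)\big)y.$$
This map rotates each sphere about $z_j$, and so it preserves $\lambda$.

The function $\zeta(t,y)=O(t\chi(|y|))y-y$ is smooth. It vanishes when $t=0$ and when $|y|\ge1/4$. For $0\le t\le1$, it follows that $\zeta$ and its $y$-derivatives of order at most $\ell+1$ are bounded by $Ct$. Moreover $|\zeta(t,y)|\ge ct(y_1^2+y_2^2)^{1/2}$ for $|y|\le1/8$. Taking $t=h^{s-1}$ gives (b).

The smooth periodic displacement $w(x)=F_\theta(x)-x$ thus satisfies $|D^mw|\le Ch^{s-m}$ for $0\le m\le\ell+1$. Its derivatives up to order $\ell$ are bounded, and
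$$|D^\ell w(x)-D^\ell w(x')|\le C\min\big(h^{s-\ell},\,h^{s-\ell-1}|x-x'|\big)\le C|x-x'|^{s-\ell}.$$
The Hölder norm of order $s$ of $\iota\circ F_\theta$ is therefore bounded in terms of $d$ and $s$, which gives (c).

In the remaining cases $s\le1$. Let $\delta=2^{-\lceil s(k-1)\rceil}$. Then $2h\le\delta\le1/2$ and $h^s/2\le\delta\le2h^s$. Pair each $z\in\Gamma$ for which $\lfloor z_1/\delta\rfloor$ is even with $z+\delta e_1\in\Gamma$, where $z_1$ is the first coordinate of $z$. These pairs partition $\Gamma$.

For the $j$'th pair $z,z'$, let $B_j$ be the union of the cubes $z+[0,h)^d$ and $z'+[0,h)^d$. Let $\Phi_j$ exchange the two cubes by translation. Then (a) holds, and $\Delta=2h^d\delta^2$, which gives (b).

If $m\ge k$, then $F_\theta$ is a translation on each cell of $\pi_m$. If $m<k$, then $\|F_\theta(x)-x\|\le2h^s\le2\cdot2^{-ms}$. In either case $\iota\circ F_\theta$ oscillates by at most $C2^{-ms}$ on each cell of $\pi_m$, with $C$ depending only on $d$. This gives (c). ♣

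## References

[1] Adams, T.M. and Nobel, A.B. (2001). Finitary reconstruction of a measure preserving transformation. *Israel J. Math.*, 126:309–326.

[2] Ajtai, M., Komlós, J., and Szemerédi, E. (1987). Deterministic simulation in LOGSPACE. *Proc. 19th ACM Symposium on Theory of Computing*, 132–140.

[3] Baraud, Y., Comte, F., and Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Stat.*, 29:839–875.

[4] van den Berg, M., Bolthausen, E., and den Hollander, F. (2014). Heat content and inradius for regions with a Brownian boundary. *Potential Analysis*, 41:501–515.

[5] Dalalyan, A. and Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields*, 137:25–47.

[6] Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stoch. Proc. Appl.*, 121:2899–2924.

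[7] DeVore, R., Nowak, R.D., Parhi, R., Petrova, G., and Siegel, J.W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

[8] Fannjiang, A., Nonnenmacher, S., and Wołowski, L. (2004). Dissipation time and decay of correlations. *Nonlinearity*, 17:1481–1508.

[9] Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[10] Hoffmann, M. (1999). On nonparametric estimation in nonlinear AR(1)-models. *Stat. and Prob. Let.*, 44:29–45.

[11] Kachaiev, O., Villa, S., and Rosasco, L. (2026). Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399.

[12] Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104:1–19.

[13] Komorowski, T., Landim, C., and Olla, S. (2012). *Fluctuations in Markov Processes*. Springer, Heidelberg.

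[14] Ljung, L. (1999). *System Identification: Theory for the User*, 2nd edition. Prentice Hall.

[15] Nobel, A.B. (2001). Consistent estimation of a dynamical map. In *Nonlinear Dynamics and Statistics*, A.I. Mees editor, Birkhäuser, Boston.

[16] Nobel, A.B. and Adams, T.M. (2001). Estimating a function from ergodic samples with additive noise. *IEEE Trans. Inform. Theory*, 47:2895–2902.

[17] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Stat.*, 10:1040–1053.

[18] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[19] Ziemann, I. and Tu, S. (2022). Learning with little mixing. *Advances in Neural Information Processing Systems*, 35.
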